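\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\eA}{\varepsilon_A}
\newcommand{\eS}{\varepsilon_S}

\begin{document}

\title{\Large\bf A sharp threshold for the heavy-traffic limit of stationary distributions of a multi-level queue with random drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi, Miyazawa and Sakuma obtained the heavy-traffic limit of the stationary distribution of a single-server queue with countably many speed levels, when the drift has a negative limit at infinity. We determine how far this extends to drifts that are negative only on average. The levels are equally spaced, and their drifts are one realization of a bounded i.i.d.\ sequence which has a negative mean and takes positive values with positive probability. The diffusion limit is then almost surely positive recurrent. The service and inter-arrival times have tail indices $p,q\in(2,\infty]$, respectively.

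Let $\kappa$ be the Kesten--Kozlov--Spitzer exponent of the drifts, and let
\[
 \kappa_c=\frac{(q-p)^+}{p(q-2)} .
\]
For almost every realization, the following hold. If $\kappa>\kappa_c$, the queues are eventually stable, and their scaled stationary distributions converge to that of the diffusion. If $\kappa<\kappa_c$, the $n$-th queue is transient for all large $n$. Thus no moment of finite order suffices for all such drifts, and a heavier inter-arrival tail can stabilize a transient queue with no change in means or variances. For $\kappa<\kappa_c$, we also consider the stable queues which keep only the first $n^{\alpha}$ levels. Their stationary distributions converge if $0<\alpha<\kappa(p-2)/(2-2p\kappa)$, and all their mass escapes to infinity if $\alpha$ exceeds this value. The cases of equality are not treated.
\end{abstract}

\noindent{\bf Keywords:} multi-level queue, heavy traffic, stationary distribution, interchange of limits, transience, random environment, heavy tails.

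\section{Introduction}
\label{sec:intro}

We ask when the stationary distribution of a queue with queue-length dependent speeds can be read off from its diffusion limit. Our model is the multi-level queue of Atar and Miyazawa \cite{AM}, in which two renewal processes are run at speeds that are step functions of the queue length. They proved the process limit for finitely many levels, and Miyazawa \cite{M26} has recently obtained process limits for state-dependent networks. Stationary distributions were studied for a related two-level model in \cite{M25}, and for countably many levels by Kobayashi, Miyazawa and Sakuma \cite{KMS}. Assuming finite third moments, they show that the scaled stationary distributions converge to that of the diffusion if the drift has a negative limit at infinity.

The limiting density is well defined as soon as its normalizing constant is finite. Remark 3.1 of \cite{KMS} proposes this finiteness as a way to dispense with the condition (2.g) of that paper, which says that the drift has a limit. However, (2.g) already follows from two other conditions there: each pre-limit drift has a negative limit at infinity, and the scaled drifts converge uniformly on the half-line. One of these must be relaxed before a drift without a limit can be considered.

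We relax each of them in turn, taking the drifts of successive levels to be one realization of a bounded i.i.d.\ sequence which has a negative mean and takes both signs. The limiting diffusion then has an exponentially decaying stationary density. Whether the queue follows it is decided by three numbers: the tail indices $p>2$ and $q>2$ of the service and inter-arrival times, and the exponent $\kappa$ of \eqref{eq:kappa}, which measures how rare the long stretches of positive drift are. Let $\kappa_c=(q-p)^+/(p(q-2))$. We prove three results, each for almost every realization of the drifts.

\begin{enumerate}[i)]
\item If $\kappa>\kappa_c$, the queues are stable in sufficiently heavy traffic, and the limit formula of \cite{KMS} remains true (Theorem \ref{thr:stable}).

\item If $\kappa<\kappa_c$, the queue length tends to infinity almost surely in sufficiently heavy traffic (Theorem \ref{thr:transient}). In particular, third moments guarantee the limit formula when $\kappa>1/3$, and do not even guarantee stability when $\kappa<1/3$ (Corollary \ref{cor:moment}).

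\item Let $\kappa<\kappa_c$, and make the $n$-th queue stable by using a constant negative drift above its first $n^{\alpha}$ levels, where $\alpha>0$. The formula holds if $\alpha$ is below an explicit value $\alpha_c$, and all the mass escapes if $\alpha>\alpha_c$ (Theorem \ref{thr:finite}).
\end{enumerate}

This is in contrast with generalized Jackson networks, for which a fixed moment condition justifies the interchange of the heavy-traffic and stationary limits \cite{GZ,BL}. Here the two tails compete on a scale that the diffusion limit does not see. A long service lifts the queue over a distant stretch of positive drift, and a long inter-arrival time carries it back.

Several of our tools come from disordered systems. The exponent $\kappa$ and the picture of barriers are those of random walks in random environment, and go back to Kesten, Kozlov and Spitzer \cite{KKS}. Our upper bound uses fractional moments, as in the work of Derrida, Giacomin, Lacoin and Toninelli \cite{DGLT} on pinning models. Our lower bound is a dynamic form of the rare-stretch strategy of Bodineau and Giacomin \cite{BG}. The closest earlier result that we know is the weak-coupling critical curve of the pinning model, due to Berger, Caravenna, Poisat, Sun and Zygouras \cite[Theorem 1.6]{BCPSZ}. It corresponds formally to our threshold $\kappa=1/p$ for $q=\infty$; see also Poisat \cite{P} for a link between pinning and walks in sparse random environments. The pinning model has only one tail, so it has no counterpart of the dependence on $q$. We handle the second tail in Lemmas \ref{lem:descent} and \ref{lem:visits}.

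Section \ref{sec:prelim} gives the model and the assumptions, and Section \ref{sec:main} states the results. Section \ref{sec:estimates} develops estimates for the motion of the queue between levels, from which the theorems are derived in Section \ref{sec:proofs}. The Appendix proves the version of the process limit that we use.

\section{Preliminaries and assumptions}
\label{sec:prelim}

The queues are indexed by $n$, and we write
\[
 r=n^{1/2}
\]
throughout. The index $n$ is usually suppressed. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the laws of the primitives and on auxiliary parameters that have been fixed, but not on $n$, the realized drifts, level indices or initial states. We use $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a^+=a\vee0$.

\subsection{Sequence of multi-level queues}

We assume the following for the inter-arrival times $T_A(j)$ and the service requirements $T_S(j)$, $j\ge1$.

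\begin{itemize}
\item[(2.a)] They form two independent i.i.d.\ sequences of positive random variables. Their generic members $T_A$ and $T_S$ have unit means and finite variances $\sigma_A^2$ and $\sigma_S^2$, and $\sigma^2\equiv\sigma_A^2+\sigma_S^2>0$.
\end{itemize}

Fix $b^*>0$. A \emph{drift sequence} is an element $\vb=(b_1,b_2,\ldots)$ of $[-b^*,b^*]^{\mathbb N}$. Put $b(u)=b_i$ for $u\in(i-1,i]$, and $b(0)=b_1$. At queue length $\ell$, the $n$-th queue has the arrival and service speeds
\begin{equation}
\label{eq:speeds}
 \lambda^{(n)}(\ell)=1,\qquad \mu^{(n)}(\ell)=1-r^{-1}b(\ell/r).
\end{equation}
Its levels are therefore $r,2r,3r,\ldots$. We take $r\ge 2b^*$, so that the service speed lies in $[1/2,3/2]$.

As in \cite{KMS}, the queue is described by the strong Markov process $X=(L,R_e,R_d)$, where $L$ is the queue length. The residual arrival time $R_e$ decreases at rate one, and is reset to the next $T_A(j)$ at an arrival. The residual requirement $R_d$ decreases at rate $\mu^{(n)}(L)1(L>0)$, and is reset to the next $T_S(j)$ at a departure. Thus
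\begin{equation}
\label{eq:L}
 L(t)=L(0)+A(t)-S(V(t)),\qquad V(t)=\int_0^t\mu^{(n)}(L(s))1(L(s)>0)\,ds,
\end{equation}
where $A$ and $S$ are renewal processes with delays $R_e(0)$ and $R_d(0)$. Their zero-delayed versions are denoted by $A_0$ and $S_0$. All paths are right-continuous.

We restart the queue at two kinds of epochs. A \emph{service start} is a departure which leaves a nonempty system, or an arrival to an empty one. There we condition on the past, including $R_e$, but not on the requirement of the service that begins. At an \emph{arrival epoch} we condition on the past, including $R_d$, but not on the inter-arrival time that begins. Estimates from a service start are always uniform in $R_e$, and estimates from an arrival epoch are always uniform in $R_d$.

We call the queue \emph{stable} if the time between successive arrivals to an empty system has a finite mean. The cycle formula for regenerative processes \cite[Chapter VI]{As} then gives a stationary distribution of $X$. We denote the law of $L/r$ under it by $\nu^{(n)}$.

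\subsection{Conditions on the tails and the drifts}

\begin{itemize}
\item[(2.b)] The following limits exist in $(2,\infty]$:
\[
 p=\lim_{x\to\infty}\frac{-\log\PP[T_S>x]}{\log x},\qquad
 q=\lim_{x\to\infty}\frac{-\log\PP[T_A>x]}{\log x}.
\]
\item[(2.c)] Under a probability measure $\bP$, the drifts $b_1,b_2,\ldots$ are i.i.d.\ in $[-b^*,b^*]$, with $\bE[b_1]<0$ and $\bP[b_1>0]>0$.
\end{itemize}

The drift sequence is drawn once and used for all $n$. The symbols $\PP$ and $\EE$ refer to the queue for a given drift sequence.

We write $p_\pm$ and $q_\pm$ for finite numbers such that $2<p_-<p<p_+$ and $2<q_-<q<q_+$. The number $p_+$ is used only if $p<\infty$, and $q_+$ only if $q<\infty$. By (2.b), for $x\ge1$,
\begin{equation}
\label{eq:tails}
 \EE[T_S^{p_-}]<\infty,\quad \EE[T_A^{q_-}]<\infty,\quad
 \PP[T_S>x]\ge cx^{-p_+},\quad \PP[T_A>x]\ge cx^{-q_+}.
\end{equation}

Let $\beta_i=2b_i/\sigma^2$. By (2.c) and strict convexity, there is a unique $\kappa>0$ such that
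\begin{equation}
\label{eq:kappa}
 \bE[e^{\kappa\beta_1}]=1.
\end{equation}

\subsection{The limiting diffusion}

Let $Z$ be the reflected diffusion on $[0,\infty)$ given by
\begin{equation}
\label{eq:SDE}
 Z(t)=Z(0)+\int_0^tb(Z(s))\,ds+\sigma W(t)+Y(t),
\end{equation}
where $W$ is a standard Brownian motion and $Y$ is the regulator at $0$. It is unique in law by Girsanov's theorem. Put $B(u)=2\sigma^{-2}\int_0^ub(v)\,dv$. The scale density of $Z$ is $e^{-B}$. If $e^B$ is integrable, then $Z$ is positive recurrent, and its only stationary distribution $\nu$ has the density
\begin{equation}
\label{eq:h}
 h(u)=e^{B(u)}\Big/\int_0^\infty e^{B(v)}dv;
\end{equation}
see \cite[Chapter 23]{Ka}. This is the formula of \cite[Theorem 3.2]{KMS} for the speeds \eqref{eq:speeds}. Under (2.c), $B(u)/u\to\bE[\beta_1]<0$, so $h$ is almost surely well defined and decays exponentially.

\begin{lemma}
\label{lem:process}
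Assume {\rm(2.a)}, and fix a drift sequence. Let the $n$-th queue use in \eqref{eq:speeds} a function $b^{(n)}$, bounded by $b^*$, such that $b^{(n)}\to b$ uniformly on compact subsets of $\mathbb R_+\setminus\mathbb Z_+$. If $L(0)/r$ converges in law to $Z(0)$ and $(R_e(0)+R_d(0))/r\to0$ in probability, then $L(n\,\cdot)/r$ converges in law to $Z$.
\end{lemma}

This is a minor variant of \cite[Theorem 2.1]{AM}, and is proved in the Appendix.

\section{Main results}
\label{sec:main}

Define
\begin{equation}
\label{eq:kc}
 \kappa_c=\frac{(q-p)^+}{p(q-2)},
\end{equation}
which is read as $1/p$ if $p<q=\infty$, and as $0$ if $p=\infty$.

\begin{theorem}
\label{thr:stable}
Assume {\rm(2.a)--(2.c)} and $\kappa>\kappa_c$. For $\bP$-almost every drift sequence, the $n$-th queue is stable for all large $n$, and $\nu^{(n)}$ converges weakly to the distribution $\nu$ with the density \eqref{eq:h}.
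\end{theorem}

The next theorem shows that $\kappa_c$ cannot be lowered for any pair of input distributions satisfying (2.a) and (2.b).

\begin{theorem}
\label{thr:transient}
Assume {\rm(2.a)--(2.c)} and $\kappa<\kappa_c$. There is an $n_0$ such that, for $\bP$-almost every drift sequence, every $n\ge n_0$ and every initial state, $L(t)\to\infty$ almost surely as $t\to\infty$.
\end{theorem}

Transience can be removed by keeping only finitely many levels. For positive integers $K_n\to\infty$, the $n$-th \emph{truncated queue} uses the drift $b_i$ for $i\le K_n$ and the drift $-b^*$ for $i>K_n$. If $\kappa<\kappa_c$, then $p\kappa<1$, and we define
\[
 \alpha_c=\frac{\kappa(p-2)}{2(1-p\kappa)}.
\]

\begin{theorem}
\label{thr:finite}
Assume {\rm(2.a)--(2.c)}, $\kappa<\kappa_c$ and $K_n\to\infty$. The truncated queues are stable for all large $n$. For $\bP$-almost every drift sequence, their scaled stationary distributions $\nu^{(n)}$ behave as follows.
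\begin{enumerate}[\rm(i)]
\item If $\limsup_{n}\log K_n/\log n<\alpha_c$, then $\nu^{(n)}$ converges weakly to $\nu$.
\item If $\liminf_{n}\log K_n/\log n>\alpha_c$, then $\nu^{(n)}([0,x])\to0$ for every $x\ge0$.
\end{enumerate}
\end{theorem}

When only a moment of the service time is prescribed, the threshold is as follows.

\begin{corollary}
\label{cor:moment}
Fix $\sigma^2>0$, a law of the drifts satisfying {\rm(2.c)}, and $p_0>2$. If $\kappa>1/p_0$, the conclusion of Theorem \ref{thr:stable} holds for all inputs satisfying {\rm(2.a)} and $\EE[T_S^{p_0}]<\infty$. If $\kappa<1/p_0$, there are such inputs, with gamma distributed $T_A$, for which the conclusion of Theorem \ref{thr:transient} holds.
\end{corollary}

\begin{example}
Let $\sigma_A=\sigma_S=1$ and $p=4$. Let $b_i=1$ with probability $1/(1+e^{1/8})$, and $b_i=-1$ otherwise. The server has only two speeds, $\kappa=1/8$, and $\kappa=\kappa_c$ exactly when $q=6$. With Poisson arrivals the queue is transient for large $n$, and its truncation has the limit \eqref{eq:h} only up to about $n^{1/4}$ levels. If the arrivals are replaced by renewal arrivals with the same mean and variance and with $q=5$, the queue is stable for large $n$ and has the limit \eqref{eq:h}. Both systems have finite third moments and the same diffusion limit.
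\end{example}

\begin{remark}
The exponents have the following informal explanation. Among $D$ consecutive levels, the worst stretch of positive drift holds the queue above it for about $r^2D^{1/\kappa}$ customers. This stretch is only of order $\log D$ levels wide, so an inter-arrival time long enough to cross it comes once in about $r^q$ customers. A service long enough to climb $D$ levels comes once in about $(Dr)^p$ customers. The queue moves upward on the scale $D$ if
\[
 (Dr)^p\ll r^2D^{1/\kappa}\wedge r^q .
\]
For $D=n^\alpha$ and $p\kappa<1$, the first comparison says $\alpha>\alpha_c$. It is compatible with the second exactly when $\kappa<\kappa_c$.
\end{remark}

\begin{remark}
The choice $\lambda^{(n)}=1$ is a normalization. Multiply both speeds by $\lambda(\ell/r)$, where $\lambda$ is constant between levels and bounded away from $0$ and $\infty$. This is a time change, which preserves stability and transience and reweights $\nu^{(n)}$ by $1/\lambda$. The theorems then hold with $h$ proportional to $e^B/\lambda$, which is the formula of \cite{KMS} with a level-dependent variance.
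\end{remark}

\section{Motion between levels}
\label{sec:estimates}

We proceed in four steps. Section \ref{sec:basic} compares the queue with the diffusion between neighboring levels. Section \ref{sec:upper} bounds the number of visits to a level, and Section \ref{sec:lower} gives the estimates that drive the queue upward. In these three subsections the drift sequence is arbitrary and may depend on $n$; the phrase ``for large $n$'' and the terms $o(1)$ are uniform in it. Condition (2.c) enters in Section \ref{sec:environment}.

\subsection{Basic facts}
\label{sec:basic}

From a service start, the number of arrivals during the service is at most $\xi_S=1+A_0(2T_S)$, where $A_0$ and $T_S$ are independent of each other and of the past. From an arrival epoch, the number of departures up to the next arrival is likewise at most $\xi_A=1+S_0(2T_A)$. A renewal process satisfies $\EE[A_0(t)^s]\le C(1+t)^s$ for each $s\ge1$ \cite[Chapter 2]{Gut}. Hence
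\begin{equation}
\label{eq:xi}
 \PP[\xi_S>y]\le Cy^{-p_-},\qquad \PP[\xi_A>y]\le Cy^{-q_-},\qquad y>0 .
\end{equation}
Since the variances are finite, we can choose $\zeta_n\to0$ such that
\begin{equation}
\label{eq:tame}
 n\,\PP[T_A\vee T_S>\zeta_nr]\to0 .
\end{equation}
We call a state \emph{tame} if $R_e\vee R_d\le\zeta_nr$.

\begin{lemma}
\label{lem:fluct}
For each $\eta>0$ there is a $t_0\in(0,1/2)$ such that, for large $n$ and every initial state, with probability at least $3/4$,
\[
 -R_e(0)-\eta r/4\le L(t)-L(s)\le R_d(0)+\eta r/4,\qquad 0\le s\le t\le t_0n .
\]
\end{lemma}

\begin{proof}
Let $\Phi=1+\sup_{u\le2t_0n}(|A_0(u)-u|\vee|S_0(u)-u|)$. For $u\le2t_0n$, both $|A(u)-(u-R_e(0))^+|$ and $|S(u)-(u-R_d(0))^+|$ are at most $\Phi$. Moreover, $V(t)-V(s)\le t-s+b^*t_0r$. By \eqref{eq:L},
\[
 L(t)-L(s)\ge-R_e(0)-b^*t_0r-4\Phi .
\]
If $L>0$ on $[s,t]$, then $V(t)-V(s)\ge t-s-b^*t_0r$, so $L(t)-L(s)\le R_d(0)+b^*t_0r+4\Phi$. If $L$ vanishes in $[s,t]$ and $L(t)>0$, we replace $s$ by the start of the current busy period, which adds at most one to this bound. By the functional central limit theorem, $1+b^*t_0r+4\Phi\le\eta r/4$ with probability at least $3/4$ when $t_0$ is small and $n$ is large.
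\end{proof}

Define
\[
 \rho_i=\int_{i-1}^ie^{-B(u)}du,\qquad i\ge1 .
\]
Then $c\le\rho_ie^{B(i)}\le C$, and $B(i)=\beta_1+\cdots+\beta_i$.

\begin{lemma}
\label{lem:exit}
For each $\delta\in(0,1)$ there are $\eta\in(0,1/4)$ and $c>0$ such that the following hold for large $n$ and all $i\ge1$.
\begin{enumerate}[\rm(i)]
\item From a service start with $(i-1)r<L\le(i+\eta)r$, $L$ enters $[0,(i-1)r]$ before it exceeds $(i+1)r$ with probability at least $\rho_{i+1}/(\rho_{i+1}+e^\delta\rho_i)$.
\item From an arrival epoch with $(i-\eta)r\le L<(i+1)r$, $L$ enters $[(i+1)r,\infty)$ before $[0,(i-1)r]$ with probability at least $\rho_i/(\rho_i+e^\delta\rho_{i+1})$.
\item From a service start with $(i-1)r<L\le(i+1)r$, $L$ enters $[0,(i-1)r]$ within $3n$ services with probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce to tame initial states. In (i) and (iii), $L$ can only fall before the first arrival. If it has not entered $[0,(i-1)r]$ by then, at most $2r+3$ services have begun. By \eqref{eq:tame}, outside an event of probability $o(1)$, either the required entrance has already occurred, or the state just after the first arrival is tame and $L$ has grown by at most one. In (ii) the same argument applies at the first departure, with arrivals and services interchanged. At most $2n$ services are completed in a period of length $n$ with probability $1-o(1)$, so for (iii) it suffices to consider entrance by time $n$ from the tame state.

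Take any sequence of indices $n\to\infty$, drift sequences, levels $i$ and tame initial states in these ranges. Only the path up to its entrance into $[0,(i-1)r]$ matters. We may therefore translate $L$ and the levels by the integer $\lceil(2-i)r\rceil$, and set the drift to zero below the image of $(i-1)r$. This makes $i=2$, up to a displacement of less than one customer. Along a subsequence, $L(0)/r$ and each translated drift converge, and Lemma \ref{lem:process} applies.

The diffusion crosses a point of $(0,\infty)$ immediately after hitting it, so the probabilities in question converge to those for $Z$. The limit in (iii) is positive. By the scale function formula, the probabilities in (i) and (ii) are at least
\[
 \frac{\rho_{i+1}}{\rho_i+\rho_{i+1}}-C\eta-o(1)\quad\text{and}\quad
 \frac{\rho_{i}}{\rho_i+\rho_{i+1}}-C\eta-o(1),
\]
respectively, where $C$ does not depend on $\eta$. Since $c\le\rho_i/\rho_{i+1}\le C$, these exceed the asserted bounds by a positive constant when $\eta$ is small. The sequence was arbitrary, so the lemma follows.
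\end{proof}

\subsection{Number of visits to a level}
\label{sec:upper}

Fix $\delta\in(0,1)$, take $\eta$ from Lemma \ref{lem:exit}, and put
\[
 \eS=r^{2-p_-},\qquad \eA=r^{2-q_+}.
\]
We define a \emph{cycle}, made of \emph{stages}. It begins with an arrival to an empty system. Its first stage has index $0$, and ends at the first departure which leaves $L>r$ or at the $n$-th departure, whichever comes first. If a stage ends with $L=0$, there are no more stages, and the cycle ends at the next arrival. Otherwise the next stage has the index
\[
 i=1\vee\lceil L/r-\eta\rceil ,
\]
and ends at the first departure which leaves $L\le(i-1)r$ or $L>(i+1)r$. Let $G_i$ be the expected number of stages with index $i$ in a cycle. In particular, $G_0=1$.

Consider a stage with index $i$, and condition on its past. Let $i'$ be the next index, with $i'=0$ if the stage ends with $L=0$. Put $\tilde\rho_j=e^{-\delta j}\rho_j$. For $i\ge1$, either $i'=i-1$ or $i'>i$, and Lemma \ref{lem:exit}(i) gives
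\begin{equation}
\label{eq:step}
 \PP[i'=i-1]\ge c,\qquad \tilde\rho_{i+1}\PP[i'>i]\le\tilde\rho_i\PP[i'=i-1].
\end{equation}
The expected number of services in the stage is at most $Cn$, by Lemma \ref{lem:exit}(iii) for $i\ge1$ and by definition for $i=0$. Each of them starts with $L\le(i+1)r$. If $i'\ge j\ge i+2$, then the last of them sees more than $(j-i-2+\eta)r\ge\eta(j-i)r/2$ arrivals. Hence, by \eqref{eq:xi},
\begin{equation}
\label{eq:jump}
 \PP[i'\ge j]\le C\eS(j-i)^{-p_-},\qquad i\ge0,\ j\ge i+2 .
\end{equation}

The next lemma expresses the effect of long inter-arrival times. Its bound does not involve the drifts between the two levels.

\begin{lemma}
\label{lem:descent}
If $q<\infty$, then, for large $n$,
\[
 G_a\ge c\,\eA(k-a+1)^{-2q_+}G_k,\qquad 1\le a\le k .
\]
\end{lemma}

\begin{proof}
We may assume $a<k$. It suffices to show that, with conditional probability at least $c\eA(k-a)^{-2q_+}$, a stage with index $k$ is followed by one with index $a$ before the next one with index $k$. By \eqref{eq:step}, the next index is $k-1$ with probability at least $c$. This settles the case $a=k-1$.

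For $a<k-1$, restart at that service start, where $L=\lfloor(k-1)r\rfloor$. Let $F$ be the event that $L$ enters $[0,ar]$ before it exceeds $(k-1+\eta)r$. On $F$, the index stays below $k$ until this entrance, and it visits $a$ because it falls only by single steps. So we need a lower bound for $\PP[F]$.

Put $y=\lceil(k-a)r\rceil$. Consider an arrival epoch with $ar<L\le(k-1+\eta)r$ and $R_d\le2y$. Suppose that
\begin{equation}
\label{eq:long}
 \begin{gathered}
 \text{the new inter-arrival time exceeds $8y$, and}\\
 \text{the next $y$ service requirements sum to at most $2y$.}
 \end{gathered}
\end{equation}
Since the service speed is at least $1/2$, $L$ then enters $[0,ar]$ before the next arrival. By Markov's inequality, \eqref{eq:long} has conditional probability at least $\PP[T_A>8y]/2\ge cy^{-q_+}$.

First let $k-a>r$. With probability at least $1/2$, the first $y$ service requirements sum to at most $2y$. In that case, either $F$ occurs before the first arrival, or $R_d\le2y$ at that arrival. Therefore $\PP[F]\ge cy^{-q_+}\ge c(k-a)^{-2q_+}$, which is enough because $\eA\le1$.

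Next let $k-a\le r$, so that $y\le n+1$. By \eqref{eq:tame}, with probability $1-o(1)$, either $F$ occurs before the first arrival, or the state just after that arrival is tame, with $L\le(k-1)r+1$. Restart from such a state, take $t_0$ from Lemma \ref{lem:fluct}, and let $M=\lfloor t_0n/2\rfloor$. For $1\le l\le M$, let $E_l$ be the event that, up to the $l$-th arrival, $L\le(k-1+\eta)r$ and all inter-arrival times and service requirements drawn are at most $r$. The inter-arrival time drawn at the $l$-th arrival itself is not included here.

Lemma \ref{lem:fluct}, the law of large numbers and \eqref{eq:tame} give $\PP[E_l]\ge\PP[E_M]\ge1/2$. The events
\[
 E_l\cap\{\text{\eqref{eq:long} holds at the $l$-th arrival}\},\qquad 1\le l\le M,
\]
are disjoint because $8y>r$, and each of them implies $F$. Hence $\PP[F]\ge cMy^{-q_+}\ge c\eA(k-a)^{-q_+}$.
\end{proof}

For $0\le j\le k$, define
\[
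 w(j,k)=\exp\Big(\sum_{l=j+1}^k(\beta_l+\delta)\Big),\qquad
 g(j,k)=w(j,k)\wedge\frac{(k-j+1)^{2q_+}}{\eA},
\]
with $g=w$ if $q=\infty$.

\begin{lemma}
\label{lem:visits}
For large $n$ and all $k\ge1$,
\begin{equation}
\label{eq:visits}
 G_k\le Cw(0,k)+C\eS\sum_{0\le i<j\le k}G_i\,(j-i)^{-p_-}g(j,k).
\end{equation}
With $w$ in place of $g$, this requires only {\rm(2.a)} and $\EE[T_S^{p_-}]<\infty$.
\end{lemma}

\begin{proof}
Fix $a\ge1$, and let $f(i)=\sum_{j=1}^{i\wedge a}\tilde\rho_j$. Over a stage with index $i$,
\[
 f(i')-f(i)=\sum_{i<j\le a}\tilde\rho_j1(i'\ge j)-\tilde\rho_i1(1\le i\le a,\ i'=i-1).
\]
This vanishes if $i>a$. By \eqref{eq:step} and \eqref{eq:jump}, its conditional mean is at most $-c\tilde\rho_a$ if $i=a$, and at most
\[
 \tilde\rho_11(i=0)+C\eS\sum_{j=i+2}^a(j-i)^{-p_-}\tilde\rho_j
\]
if $i<a$. Sum over the first $M$ stages, use $f\ge0=f(0)$, and let $M\to\infty$. We obtain
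\begin{equation}
\label{eq:Psi}
 c\tilde\rho_aG_a\le\Psi_a\equiv\tilde\rho_1+C\eS\sum_{0\le i<j\le a}G_i(j-i)^{-p_-}\tilde\rho_j .
\end{equation}
By induction, every $G_a$ is finite. Since $\tilde\rho_j/\tilde\rho_k\le Cw(j,k)$ and $w(1,k)\le Cw(0,k)$, the choice $a=k$ proves the last assertion of the lemma.

Let $q<\infty$. As $\Psi_a\le\Psi_k$ for $a\le k$, \eqref{eq:Psi} and Lemma \ref{lem:descent} yield $G_k\le C\Psi_km_k$, where
\[
 m_k=\frac1{\tilde\rho_k}\wedge\min_{1\le a\le k}\frac{(k-a+1)^{2q_+}}{\eA\,\tilde\rho_a}.
\]
Taking $a=j$ in this minimum shows that $\tilde\rho_jm_k\le Cg(j,k)$ for $1\le j\le k$. Applying this to each term of $\Psi_k$ gives \eqref{eq:visits}.
\end{proof}

\begin{lemma}
\label{lem:criterion}
For large $n$, the $n$-th queue is stable if $\sum_kG_k<\infty$. Suppose that this holds for all large $n$, and that
\begin{equation}
\label{eq:criterion}
 \lim_{K\to\infty}\limsup_{n\to\infty}\sum_{k\ge K}G_k=0 .
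\end{equation}
Suppose also that, for each $i$, the $i$-th drift of the $n$-th queue equals $b_i$ for all large $n$, where $\vb$ is a drift sequence for which $e^B$ is integrable. Then $\nu^{(n)}$ converges weakly to $\nu$.
\end{lemma}

\begin{proof}
By Wald's identity, the mean length of a cycle equals the mean number of its customers, which is at most $Cn\sum_kG_k$. This proves stability. The cycles are regeneration cycles for $L$, so we may use them in the cycle formula. By Lemma \ref{lem:fluct} with $\eta=1$, with probability at least $1/2$, $L\le r$ on $[0,t_0n]$ and fewer than $n$ customers arrive in this period. Hence the mean cycle length is at least $t_0n/2$.

Let $K\ge1$. If $L>2Kr$ during a service, then either that service started with $L>Kr$, and so belongs to a stage with index at least $K$, or it sees more than $Kr$ arrivals. A service lasts at most twice its requirement. Therefore
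\[
 \nu^{(n)}((2K,\infty))\le C\sum_{k\ge K}G_k+2\EE[T_S1(\xi_S>Kr)].
\]
The last term vanishes as $n\to\infty$, so \eqref{eq:criterion} gives tightness.

The cycle formula also shows that, in the stationary state,
\begin{equation}
\label{eq:residual}
 \PP[R_e>x]\le\EE[(T_A-x)^+],\qquad \PP[R_d>x]\le\PP[T_S>x]+2\EE[(T_S-x)^+].
\end{equation}
Thus Lemma \ref{lem:process} applies to the stationary queues along any subsequence on which $\nu^{(n)}$ converges weakly. The limit is a stationary distribution of $Z$, and so it is $\nu$.
\end{proof}

\subsection{Barriers and long services}
\label{sec:lower}

Let $p<\infty$. Fix $\delta\in(0,1)$ and positive numbers $d,m,\theta$ such that
\begin{equation}
\label{eq:exponents}
 p_+(1+d)<m<q_-,\qquad m-2<\theta .
\end{equation}
Put $D=\lceil r^d\rceil$ and $N=\lceil r^m\rceil$. We call a pair of integers $a<a'$ a \emph{barrier} if
\[
 \sum_{l=a+1}^{a'}(\beta_l-\delta)\ge\theta\log r .
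\]

\begin{lemma}
\label{lem:barrier}
Let $1\le a<a'$ be a barrier. From an arrival epoch with $L\ge a'r$, with probability $1-o(1)$, $L\ge ar$ at each of the next $N$ arrival epochs.
\end{lemma}

\begin{proof}
We use the mirror image of the stages of Section \ref{sec:upper}, with $\eta$ from Lemma \ref{lem:exit}. A stage now begins at an arrival epoch and has the index $i=\lfloor L/r+\eta\rfloor$. It ends at the first later arrival epoch with $L\ge(i+1)r$ or $L<(i-1)r$. In the first case the next index is $i+1$. In the second it is $i-1$, unless more than $\eta r$ departures occur in a single inter-arrival time. We call this exception a \emph{slip}. By \eqref{eq:xi}, a slip occurs within $N$ arrivals with probability at most $CNr^{-q_-}$.

We stop the stages at the first slip, or when the index $a$ is reached. The initial index is at least $a'$, and $a'\ge a+2$ for large $n$. An \emph{attempt} begins when the index passes from $a'$ to $a'-1$. It succeeds if the index then reaches $a$, without a slip, before it returns to $a'$. In the absence of slips, $L<ar$ can hold at an arrival epoch only if an attempt has succeeded by then.

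Let $\hat\rho_j=e^{\delta j}\rho_j$ and $f(i)=\sum_{j=i+1}^{a'}\hat\rho_j$, and give $f$ the value $0$ after a slip. By Lemma \ref{lem:exit}(ii), for a stage with index $i\in(a,a')$,
\[
 \hat\rho_i\,\PP[\text{downward exit}]\le\hat\rho_{i+1}\,\PP[\text{upward exit}].
\]
So $f$ of the index is a supermartingale during an attempt. An attempt therefore succeeds with conditional probability at most
\[
 f(a'-1)/f(a)\le\hat\rho_{a'}/\hat\rho_{a+1}\le Cr^{-\theta}.
\]

Let $\tau_1<\tau_2<\cdots$ be the starting times of the attempts, with $\tau_l=\infty$ if there is no $l$-th attempt. If $\tau_{l+1}$ is finite, then $L$ falls by more than $r/2$ over some subinterval of $[\tau_l,\tau_{l+1}]$. The inter-arrival time drawn at $\tau_l$ is at most $r/4$ with probability $1-o(1)$. So Lemma \ref{lem:fluct}, applied with $\eta=1$, shows that $\tau_{l+1}-\tau_l>t_0n$ with conditional probability at least $1/2$. At most $1+2N/(t_0n)$ such gaps begin in $[0,2N]$. Hence the expected number of attempts begun in $[0,2N]$ is at most $CN/n$.

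The $N$-th arrival occurs by time $2N$ with probability $1-o(1)$. The probability of failure is thus at most $CNr^{-q_-}+CNr^{-2-\theta}+o(1)$, which vanishes by \eqref{eq:exponents}.
\end{proof}

\begin{lemma}
\label{lem:service}
The following hold from any arrival epoch.
\begin{enumerate}[\rm(i)]
\item For every integer $y\ge1$, with probability at least $cy^{-p_+}$, at most one departure occurs up to the $y$-th next arrival.
\item Uniformly over intervals $J$ of length $2Dr$, the probability that $L\in J$ at this epoch and at each of the next $\lfloor N/4\rfloor$ arrival epochs is $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A service whose requirement exceeds $6y$ lasts longer than $4y$. For (i), it is therefore enough that the next $y$ inter-arrival times sum to at most $2y$, and that the requirement following the current one exceeds $6y$. This has probability at least $\PP[T_S>6y]/2$.

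For (ii), let $y=\lceil2Dr\rceil+1$, which is $o(N)$. On the event in question, at least $N/8+1$ services are completed by the $\lfloor N/4\rfloor$-th arrival. By \eqref{eq:tails} and \eqref{eq:exponents},
\[
 N\,\PP[T_S>6y]\to\infty,\qquad N\,\PP[T_A>r]\to0 .
\]
So, with probability $1-o(1)$, one of the first $\lfloor N/8\rfloor$ new requirements exceeds $6y$, and the next $N$ inter-arrival times are all at most $r$.

Consider the first new service whose requirement exceeds $6y$. The first $y$ inter-arrival times drawn after its start are independent of the past, and sum to at most $2y$ with probability $1-o(1)$. If all these events occur, then $R_e\le r\le y$ at the start of this service, so it contains $y+1$ arrivals. It is also completed by the $\lfloor N/4\rfloor$-th arrival. Between the first and the last of these arrivals $L$ grows by $y>2Dr$, which is impossible inside $J$.
\end{proof}

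\subsection{Estimates for the random drifts}
\label{sec:environment}

We now assume (2.c). The first lemma is the usual change of measure estimate for barriers.

\begin{lemma}
\label{lem:rare}
Let $d>\kappa\theta>0$ and $D=\lceil r^d\rceil$. There are $\delta\in(0,1)$ and $\epsilon>0$ such that, for large $n$, the $\bP$-probability that there is no barrier with $0\le a<a'\le D$ is at most $\exp(-r^\epsilon)$.
\end{lemma}

\begin{proof}
Tilt the law of $\beta_1$ by $e^{\kappa\beta_1}$. By \eqref{eq:kappa} and strict convexity, this gives a probability law with a mean $\bar\beta>0$. Choose $\delta<1\wedge(\bar\beta/2)$ so small that
\[
 d_1\equiv\kappa\theta\,\frac{\bar\beta+\delta}{\bar\beta-2\delta}<d,
\]
and let $l=\lceil\theta\log r/(\bar\beta-2\delta)\rceil$. The event $|B(l)-\bar\beta l|\le\delta l$ makes the pair $0<l$ a barrier. Its tilted probability tends to one, so its $\bP$-probability is at least $e^{-\kappa(\bar\beta+\delta)l}/2\ge cr^{-d_1}$. There are $\lfloor D/l\rfloor$ independent windows of length $l$, and any $\epsilon<d-d_1$ will do.
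\end{proof}

The second lemma bounds the solution of a recursion such as \eqref{eq:visits} by fractional moments.

\begin{lemma}
\label{lem:fractional}
Let $0<s\le\gamma\le1$, and suppose that $\phi\equiv\bE[e^{s(\beta_1+\delta)}]<1$. For $0\le i<k$, let $\Lambda(i,k)=F_{k-i}(b_{i+1},\ldots,b_k)$, where the $F_l$ are nonnegative measurable functions. Define
\begin{equation}
\label{eq:recursion}
 x_k=w(0,k)+\sum_{i=0}^{k-1}x_i\Lambda(i,k)\quad(k\ge0),\qquad \Sigma=\sum_{k\ge0}(x_k-w(0,k)).
\end{equation}
If $\chi\equiv\sum_{k\ge1}\bE[\Lambda(0,k)^\gamma]\le1/2$, then $\bE[\Sigma^s]\le(2\chi)^{s/\gamma}/(1-\phi)$.
\end{lemma}

\begin{proof}
Iterating \eqref{eq:recursion} gives $\Sigma=\sum_{i\ge0}w(0,i)U_i$, where
\[
 U_i=\sum_{l\ge1}\ \sum_{i=k_0<k_1<\cdots<k_l}\ \prod_{j=1}^l\Lambda(k_{j-1},k_j).
\]
The factors in each product are independent, and $x\mapsto x^\gamma$ is subadditive. So $\bE[U_i^\gamma]\le\sum_{l\ge1}\chi^l\le2\chi$, and $\bE[U_i^s]\le(2\chi)^{s/\gamma}$ by Jensen's inequality. Since $U_i$ is independent of $w(0,i)$ and $\bE[w(0,i)^s]=\phi^i$, the subadditivity of $x\mapsto x^s$ completes the proof.
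\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thr:stable}}
\label{sec:p-stable}

We first choose the parameters. If $p\kappa>1$, take $p_-$ with $p_-\kappa>1$, take $s=\gamma\in(1/p_-,\kappa\wedge1)$, and use $w$ in place of $g$ below. If $p\kappa\le1$, then $\kappa>\kappa_c$ forces $q<\infty$ and
\[
 \frac{p-2}{p}>(q-2)\Big(\frac1p-\kappa\Big).
\]
In this case we take $(p_-,q_+,\gamma,s)$ close to $(p,q,1/p,\kappa)$, so that
\begin{equation}
\label{eq:choice}
 0<s<\kappa,\qquad 1/p_-<\gamma<1,\qquad (p_--2)\gamma>(q_+-2)(\gamma-s).
\end{equation}
In both cases $s\le\gamma$ and $s<\kappa$. Hence we can fix $\delta\in(0,1)$ such that $\phi=\bE[e^{s(\beta_1+\delta)}]<1$. Then $\sum_kw(0,k)<\infty$ almost surely, because $\sum_k\bE[w(0,k)^s]<\infty$.

By Lemma \ref{lem:visits} and induction, $G_k\le Cx_k$, where $x_k$ solves \eqref{eq:recursion} with
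\begin{equation}
\label{eq:kernel}
 \Lambda(i,k)=C\eS\sum_{j=i+1}^k(j-i)^{-p_-}g(j,k).
\end{equation}
In the second case,
\[
 g(j,k)^\gamma\le w(j,k)^s\big(\eA^{-1}(k-j+1)^{2q_+}\big)^{\gamma-s},
\]
and therefore
\[
 \chi\le C\eS^\gamma\,\eA^{s-\gamma}\sum_{j\ge1}j^{-p_-\gamma}\sum_{l\ge0}\phi^l(l+1)^{2q_+(\gamma-s)}\le Cr^{-\epsilon}
\]
for some $\epsilon>0$, by \eqref{eq:choice}. In the first case the same computation gives $\chi\le C\eS^\gamma$. Thus, by Lemma \ref{lem:fractional}, $\bE[\Sigma^s]$ is bounded by a negative power of $n$.

For $2^t\le n<2^{t+1}$, the numbers $\eS$ and $\eA$ are within constant factors of their values at $n=2^t$. After enlarging the constant in \eqref{eq:kernel}, we may therefore use one kernel for all these $n$. Let $\Sigma_t$ be the corresponding sum. The series of $\bE[\Sigma_t^s]$ over large $t$ converges, so $\Sigma_t\to0$ almost surely. Finally,
\[
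 \sum_{k\ge K}G_k\le C\sum_{k\ge K}w(0,k)+C\Sigma_t,\qquad 2^t\le n<2^{t+1},\ K\ge0 .
\]
Hence Lemma \ref{lem:criterion} applies for almost every drift sequence. \qed

\begin{remark}
Suppose that the stages are begun at a service start with an index $i_0\ge1$. The only change in \eqref{eq:Psi} is that $\tilde\rho_1$ is replaced by $f(i_0)\le C(i_0)\tilde\rho_1$, so the expected number of stages is still finite. The queue thus empties from every initial state, and the stationary distribution in Theorem \ref{thr:stable} is unique.
\end{remark}

\subsection{Proof of Theorem \ref{thr:transient}}
\label{sec:p-transient}

Let $d_c=2\alpha_c$. The assumption $\kappa<\kappa_c$ gives $p<1/\kappa$ and
\[
 p(1+d_c)=2+d_c/\kappa=2+\frac{p-2}{1-p\kappa}<q .
\]
Hence every $d>d_c$ close enough to $d_c$ satisfies $p(1+d)<q\wedge(2+d/\kappa)$. Fix such a $d$, and choose $p_+,q_-,m,\theta$ so that \eqref{eq:exponents} holds and $\theta<d/\kappa$. Take $\delta$ and $\epsilon$ from Lemma \ref{lem:rare}. For $k\ge2$, call block $k$ \emph{good} if there is a barrier with $(k-1)D\le a<a'\le kD$. The blocks are independent, and each is good with probability at least $1-\exp(-r^\epsilon)$.

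\medskip\noindent{\it Step 1: motion between blocks.}
The \emph{rank} of an arrival epoch is $\lfloor L/(Dr)\rfloor$. A \emph{round} begins at an arrival epoch with a rank $k\ge2$. It ends at the first later arrival epoch with $L\notin[(k-1)Dr,(k+1)Dr)$, or at the $N$-th one, whichever comes first. The new rank $k'$ is at most $k+1$.

If block $k$ is good, then, with probability $1-o(1)$, the queue leaves the interval by Lemma \ref{lem:service}(ii), and does not leave it downward by Lemma \ref{lem:barrier}. For any block we can use Lemma \ref{lem:service}(i) with $y=\lceil Dr\rceil+1$. So there are deterministic positive numbers $\epsilon_n\to0$ such that, given the past,
\[
 \PP[k'=k+1]\ge u_k\equiv
 \begin{cases}
 1-\epsilon_n&\text{if block $k$ is good},\\
 c(Dr)^{-p_+}&\text{otherwise}.
 \end{cases}
\]
If $k'<k-l$ with $l\ge2$, then one of at most $N$ inter-arrival times contains more than $(l-1)Dr$ departures. By \eqref{eq:xi},
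\[
 \PP[k'<k-l]\le t_k(l)\equiv
 \begin{cases}
 1-u_k,&l=0,1,\\
 CNr^{-q_-}l^{-2},&l\ge2 .
 \end{cases}
\]

\medskip\noindent{\it Step 2: a supermartingale.}
Define positive numbers $v_k$ by
\[
 v_2=1,\qquad v_{k+1}=\frac1{u_k}\sum_{j=2}^kt_k(k-j)v_j,\qquad k\ge2 .
\]
The variables $v_2,\ldots,v_k$ depend only on the blocks before $k$, whereas $u_k$ and $t_k$ depend only on block $k$. Moreover,
\[
 \sum_{l\ge0}\bE\Big[\frac{t_k(l)}{u_k}\Big]\le C(\epsilon_n+Nr^{-q_-})+C(Dr)^{p_+}\exp(-r^\epsilon),
\]
where the terms on the left do not depend on $k$. The right side vanishes as $n\to\infty$. Choose $n_0$ so that it is at most $1/2$, and the preceding estimates hold, for $n\ge n_0$. Taking expectations in the recursion and summing, we get $\sum_k\bE[v_k]\le2$. So, for almost every drift sequence and all $n\ge n_0$,
\[
 f(k)=\sum_{j>k\vee1}v_j
\]
is finite, positive and nonincreasing, and $f(k)\to0$ as $k\to\infty$. Over a round with rank $k$,
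\[
 f(k')-f(k)=\sum_{j=2}^kv_j1(k'<j)-v_{k+1}1(k'=k+1).
\]
This has a nonpositive conditional mean by Step 1. Thus $f$ of the rank is a supermartingale until the rank falls below $2$.

\medskip\noindent{\it Step 3: conclusion.}
Fix $k\ge2$. From an arrival epoch with rank at least $k_1>k$, some later round ends with a rank at most $k$ with probability at most $f(k_1)/f(k)$. If none does, then $L\ge kDr$ at all later arrival epochs, so $L\ge kDr-1$ at all later times. By Lemma \ref{lem:service}(i) and the conditional Borel--Cantelli lemma, $L$ is almost surely unbounded along the arrival epochs, from any initial state. Hence
\[
 \PP\Big[\liminf_{t\to\infty}L(t)<kDr-1\Big]\le f(k_1)/f(k)
\]
for every $k_1>k$. Letting $k_1\to\infty$ and then $k\to\infty$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thr:finite}}

Take $p_-$, $s\in(0,\kappa)$ and $\delta\in(0,1)$ with $\phi=\bE[e^{s(\beta_1+\delta)}]<1$. Then $\phi_0\equiv\exp(\delta-2b^*/\sigma^2)<1$. Write $K=K_n$. Let $x_k$ solve \eqref{eq:recursion} for the truncated drifts and the kernel \eqref{eq:kernel} with $w$ in place of $g$. By Lemma \ref{lem:visits}, $G_k\le Cx_k$. For $k>K$,
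\[
 x_k=\phi_0^{k-K}x_K+C\eS\sum_{j=K+1}^k\phi_0^{k-j}\sum_{i<j}x_i(j-i)^{-p_-}.
\]
So $\sum_{K<k\le M}x_k\le Cx_K+C\eS\sum_{i\le M}x_i$ for every $M>K$. Since $\eS\to0$, for large $n$,
\begin{equation}
\label{eq:beyond}
 \sum_{k>K}x_k\le Cx_K+C\eS\sum_{i\le K}x_i<\infty .
\end{equation}
Stability follows from Lemma \ref{lem:criterion}.

\medskip\noindent{\it Proof of (i).}
There is a $d\in(0,d_c)$ such that $K\le r^d$ for large $n$. For $k\le K$, the recursion involves only the original drifts, and only terms with $j-i\le r^d$. So $x_k$, $k\le K$, is also the solution of \eqref{eq:recursion} for the untruncated drifts and the kernel
\[
 \Lambda(i,k)=C\eS\sum_{j=i+1}^k(j-i)^{-p_-}1(j-i\le r^d)\,w(j,k).
\]
Apply Lemma \ref{lem:fractional} to this kernel with $\gamma=s$. Since $p_-s<1$,
\[
 \chi\le C\eS^s\sum_{1\le j\le r^d}j^{-p_-s}\le Cr^{d(1-p_-s)-(p_--2)s}.
\]
Because $d<d_c$, the exponent is negative when $(p_-,s)$ is close to $(p,\kappa)$, and we choose them so. The dyadic argument of Section \ref{sec:p-stable}, with $r^d$ replaced by its maximum over each dyadic range, now gives
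\[
 \sum_{k\le K_n}(x_k-w(0,k))\to0\qquad\text{almost surely}.
\]
Since $\sum_kw(0,k)<\infty$ for the untruncated drifts and $K_n\to\infty$, it follows that $x_{K_n}\to0$ and that $\sum_{i\le K_n}x_i$ is bounded. Hence the right side of \eqref{eq:beyond} vanishes, and \eqref{eq:criterion} holds. Lemma \ref{lem:criterion} proves (i).

\medskip\noindent{\it Proof of (ii).}
Choose the parameters afresh as in Section \ref{sec:p-transient}, with $d$ so close to $d_c$ that $2D\le K_n$ for large $n$. By Lemma \ref{lem:rare} and the Borel--Cantelli lemma, for almost every drift sequence, block $2$ is good for all large $n$. The truncation does not alter this block.

Run the stationary truncated queue. By Lemma \ref{lem:service}(ii) with $J=[0,2Dr)$, with probability $1-o(1)$, $L\ge2Dr$ at one of the first $\lfloor N/4\rfloor+1$ arrival epochs. By Lemma \ref{lem:barrier}, with probability $1-o(1)$, $L\ge Dr-1$ from the first such epoch until the $N$-th arrival. By \eqref{eq:residual} and the law of large numbers, the time $N/2$ lies in this period with probability $1-o(1)$. Therefore
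\[
 \nu^{(n)}([0,D-1))\le\PP[L(N/2)<Dr-1]\to0 .
\]
Since $D\to\infty$, this proves (ii). \qed

\subsection{Proof of Corollary \ref{cor:moment}}

If $p_0\kappa>1$, the first case of Section \ref{sec:p-stable} applies with $p_-=p_0$. That case uses Lemma \ref{lem:visits} only with $w$ in place of $g$, so it needs no condition on the inputs other than (2.a) and $\EE[T_S^{p_0}]<\infty$.

If $p_0\kappa<1$, choose $p\in(p_0,1/\kappa)$. Let $T_A$ be gamma distributed with mean one and variance $\sigma^2/2$. Let $T_S$ be a mixture of a Pareto law of index $p$, with a small weight, and a gamma law chosen so that $T_S$ also has mean one and variance $\sigma^2/2$. Then $\EE[T_S^{p_0}]<\infty$ and $\kappa<1/p=\kappa_c$, so Theorem \ref{thr:transient} applies. \qed

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:process}}

We follow the method of \cite{AM}. Let $Z_n(t)=L(nt)/r$. By \eqref{eq:speeds} and \eqref{eq:L}, $Z_n=Z_n(0)+W_n+H_n+Y_n$, where
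\begin{align*}
 W_n(t)&=r^{-1}\{A(nt)-nt-S(V(nt))+V(nt)\},\\
 H_n(t)&=\int_0^tb^{(n)}(Z_n(s))\,ds,\qquad
 Y_n(t)=r^{-1}\mu^{(n)}(0)\int_0^{nt}1(L(s)=0)\,ds .
\end{align*}
Thus $(Z_n,Y_n)$ is the image of $Z_n(0)+W_n+H_n$ under the Skorokhod reflection map. The processes $V(n\,\cdot)/n$ and $H_n$ are uniformly Lipschitz, and the initial residuals divided by $r$ vanish in probability. So the functional central limit theorem for $A_0$ and $S_0$ shows that $(Z_n,W_n,H_n,Y_n)$ is tight, with continuous limits. Since $t-V(nt)/n=(H_n(t)+Y_n(t))/r$, we have $V(nt)/n\to t$. Hence $W_n$ converges in law to $\sigma W$, where $W$ is a standard Brownian motion. Let $(Z,\sigma W,H,Y)$ be a subsequential limit.

By the decomposition of Daley and Miyazawa \cite{DM},
\[
 W_n(t)=M_n(t)+r^{-1}\{R_e(nt)-R_e(0)-R_d(nt)+R_d(0)\},
\]
where
\[
 M_n(t)=r^{-1}\sum_{j=1}^{A(nt)}(1-T_A(j))-r^{-1}\sum_{j=1}^{S(V(nt))}(1-T_S(j)).
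\]
Each summand has mean zero and is independent of the past at the time when it is drawn. So $M_n$ is a martingale for the filtration of $X(n\,\cdot)$, and $\sup_n\EE[M_n(t)^2]<\infty$ by Wald's identity. By \eqref{eq:tame} and the assumption on the initial residuals, $W_n-M_n\to0$ in probability, uniformly on compact intervals. It follows that $W$ is a martingale, and hence a Brownian motion, for the filtration generated by $(Z,W,H,Y)$.

Thus $Z$ is a continuous semimartingale with quadratic variation $\sigma^2t$. By the occupation time formula, it spends zero time in $\mathbb Z_+$. On a Skorokhod representation, $b^{(n)}(Z_n(s))\to b(Z(s))$ whenever $Z(s)\notin\mathbb Z_+$, so $H(t)=\int_0^tb(Z(s))\,ds$. Therefore $Z$ solves \eqref{eq:SDE}, and uniqueness in law completes the proof. \qed

\end{document}
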